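# Separation without internal points, saddle-points, duality, conjugate functions and large cardinals

Claude

*Autonomous unpublished manuscript*

We take up four questions in real linear spaces, each without the usual hypothesis that some convex set has an internal point:

(a) Solvability of infinite systems of linear inequalities, and separation of convex sets.

(b) Saddle-points of the Lagrangian of a concave program.

(c) Duality by means of feasible generalized sequences.

(d) The equality $f^{**}=f$ for convex functions which may take the value $+\infty$.

Ad (a). By the theorem of Mazur and Orlicz [16], a system of linear inequalities has a solution below a given finite sublinear functional as soon as every finite subsystem has one. Mil'man [17] and Altman [1] extended this theorem. Section 1 of [1] asks for necessary and sufficient conditions for separation in an arbitrary linear space. Theorem 1 there gives a condition on finite subsystems, which is sufficient when a certain convex set has an internal point. In general finite subsystems do not decide, as the system $\xi\geqslant n$ $(n=1,2,\dots)$ shows. Fan's criterion [7] uses the closure of a cone instead, but it does not say how many of the inequalities are needed to produce a contradiction. For linear equations over a field, finitely many always suffice (see [19]). For countable systems of the form $\xi_i-\xi_j\leqslant c_{ij}$, an explicit criterion is due to Artstein-Avidan, Sadovsky and Wyczesany [2].

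Ad (b). Hurwicz and Uzawa [11] and Altman ([1], Theorem 4) obtain saddle-points for ordering cones without interior, but they still need an internal point of an auxiliary set. We ask whether a program has a saddle-point when all its restrictions to sufficiently small convex sets have one.

Ad (c). Gol'štein's theorem [10] expresses the dual value of a convex program by asymptotically feasible sequences. In a normed space ordinary sequences suffice. The locally convex version ([1], section 7) uses generalized sequences of unrestricted size, and we ask whether their size can be bounded.

Ad (d). Theorem 8 of [1] gives $f^{**}=f$ for a finite convex function on a linear space. If the value $+\infty$ is allowed and the dimension is countable, the equality is decided by the finite-dimensional restrictions of $f$ (cf. Klee [14]). We ask which restrictions decide it in general.

We prove that the four questions have the same answer. Let $\kappa$ be a regular uncountable cardinal. *Subproblems of size less than $\kappa$ decide all problems of any one of the four kinds if and only if $\kappa$ is $\omega_1$-strongly compact.* In (b) and (c) the objective is real-valued, and in (c) the constraint space is bornological. Thus the existence of any bound on the size of the subproblems to be examined is equivalent to a large cardinal axiom, and there is no such bound below the first measurable cardinal. These results occupy sections 3–6.

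The same cardinals govern a radical of abelian groups (Eda and Abe [6], Bagaria and Magidor [3]), products of Lindelöf spaces [4], and homogeneous equations over the integers (Šaroch [21]). We borrow from this work the use of ultrafilter limits and reduced powers. The link between positive functionals and countably complete ultrafilters goes back to Mackey [15].

In section 7 we ask for which $\lambda$ there is an unsolvable system of exactly $\lambda$ inequalities whose subsystems of smaller cardinality are all solvable. There is one for every infinite $\lambda$ below the first weakly inaccessible cardinal with the tree property. Under the generalized continuum hypothesis, the exceptions below the first measurable cardinal are exactly the weakly compact cardinals.

Section 8 determines which inequalities cause these phenomena. We prescribe the coefficients, bound the number $r$ of unknowns in an inequality, and leave the right-hand sides free. There are three tame sign patterns. For them, a countable system is solvable if and only if no contradiction arises from non-negative combinations and $r+1$ passages to the limit. In every other case, the solvability of countable systems admits no Borel criterion, and a bound for arbitrary systems is equivalent to the full large cardinal axiom.

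We work in ZFC. The set-theoretic notions and the quoted theorems are collected in the Appendix. Throughout, $\kappa$ is a regular uncountable cardinal, and a set is called *small* if it has fewer than $\kappa$ elements. Convex cones contain $0$. Linear functionals are not assumed continuous unless this is stated.

**1. The problem.** Let $E$ be a linear space. A *system* is a set $\Sigma\subset E\times\mathbb R$. A *solution* is a linear functional $\ell$ on $E$ such that

$$(1)\qquad \ell(x)\leqslant c\quad\text{for all }(x,c)\in\Sigma .$$

If $(e_i)$ is a Hamel basis, (1) is a system of inequalities in the real unknowns $\xi_i=\ell(e_i)$, each containing finitely many unknowns. We call $\Sigma$ *$\kappa$-solvable* if every small subsystem has a solution.

Two sets $A,B\subset E$ are *separated in a subspace* $F$ if some non-zero linear functional $\ell$ on $F$ satisfies $\ell(a)\leqslant\ell(b)$ for all $a\in A\cap F$ and $b\in B\cap F$. The problem of [1], section 1, is that of separating $\{0\}$ from a convex cone.

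LEMMA 1. *If $\lambda$ is infinite and $\dim E\leqslant\lambda$, then every system has a subsystem of cardinality at most $\lambda$ with the same solutions.*

Proof. For every subspace $F$ spanned by finitely many basis vectors, keep a countable dense subset of $\Sigma\cap(F\times\mathbb R)$.

**2. Two lemmas on filters.** The first lemma is a non-linear form of Mackey's argument. Its full generality is needed in section 8.

LEMMA 2. *Let $\mathcal A$ be a $\sigma$-algebra on a set $\Omega$, let $\mathcal F$ be a filter in $\mathcal A$, and let $\beta,\gamma>0$. Suppose that a real number $m(u)$ is assigned to every $\mathcal A$-measurable function $u\colon\Omega\to\mathbb R$, and that*

$$(2)\qquad m(u)\leqslant\beta m(v)+\gamma m(w)+c\quad\text{whenever}\quad\{u\leqslant\beta v+\gamma w+c\}\in\mathcal F .$$

*Then $\mathcal F$ is contained in a countably complete ultrafilter of $\mathcal A$.*

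Proof. Call $A\in\mathcal A$ *negligible* if $\sup_{t\geqslant0}m(t1_A)<\infty$. The empty set is negligible. If $A\cap D\subset B\cup B'$ for some $D\in\mathcal F$, then

$$m(t1_A)\leqslant\beta\, m(t\beta^{-1}1_B)+\gamma\, m(t\gamma^{-1}1_{B'}),\qquad t\geqslant0 .$$

Hence the negligible sets form an ideal which contains the complements of the members of $\mathcal F$. Putting $u=w=0$, $v=t1_\Omega$ and $c=-\beta t$ in (2), we see that $m(t1_\Omega)\to\infty$. So $\Omega$ is not negligible.

There is no sequence of non-negligible sets $A_n$ such that every point belongs to only finitely many of them. Otherwise, choose $t_n\geqslant0$ with $m(t_n1_{A_n})\geqslant n$. The function $v=\beta^{-1}\sum_n t_n1_{A_n}$ is finite everywhere, and (2) gives $n\leqslant\beta m(v)+\gamma m(0)$ for all $n$, which is absurd.

In particular, there is no infinite disjoint family of non-negligible sets. So some non-negligible set $A$ cannot be split into two non-negligible sets. Then

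$$\mathcal U=\{B\in\mathcal A:\ A\setminus B\text{ is negligible}\}$$

is an ultrafilter containing $\mathcal F$, and its members are non-negligible. Suppose that $B_n\in\mathcal U$ and $B=\bigcap_nB_n\notin\mathcal U$. The sets $(B_1\cap\dots\cap B_n)\setminus B$ then belong to $\mathcal U$ and form a sequence of the kind just excluded. Thus $\mathcal U$ is countably complete.

Now let $\mathcal F$ be a $\kappa$-complete filter on $\Omega$. Denote by $E_{\mathcal F}$ the space $\mathbb R^\Omega$ modulo the functions which vanish on a member of $\mathcal F$. Let $K_{\mathcal F}$ be the cone of classes of non-negative functions. Then $K_{\mathcal F}\cap-K_{\mathcal F}=\{0\}$.

LEMMA 3. (i) *If $F\subset E_{\mathcal F}$ is a subspace with $\dim F<\kappa$ and $u\in F\setminus K_{\mathcal F}$, then some linear functional on $F$ is non-negative on $K_{\mathcal F}\cap F$ and negative at $u$.*

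(ii) *If some non-zero linear functional on $E_{\mathcal F}$ is non-negative on $K_{\mathcal F}$, then $\mathcal F$ extends to a countably complete ultrafilter.*

Proof. (i) Choose representatives $\tilde v\in\mathbb R^\Omega$ depending linearly on $v\in F$. By Lemma 1 there is a small set $P\subset K_{\mathcal F}\cap F$ such that every functional non-negative on $P$ is non-negative on $K_{\mathcal F}\cap F$. The set of points $s$ with $\tilde v(s)\geqslant0$ for all $v\in P$ belongs to $\mathcal F$. Since $u\notin K_{\mathcal F}$, it contains a point $s$ with $\tilde u(s)<0$. Take the functional $v\mapsto\tilde v(s)$.

(ii) Regard the functional as a positive functional $\ell\neq0$ on $\mathbb R^\Omega$. There is a function $h\geqslant0$ with $\ell(h)=1$. Then $m(u)=\ell(uh)$ satisfies (2) with $\beta=\gamma=1$.

**3. The separation theorem.**

THEOREM 1. *The following conditions on the regular uncountable cardinal $\kappa$ are equivalent:*

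(i) *$\kappa$ is $\omega_1$-strongly compact.*

(ii) *Every $\kappa$-solvable system of linear inequalities is solvable.*

(iii) *Two convex subsets of a linear space $E\neq\{0\}$ are separated in $E$ whenever they are separated in every non-zero subspace of dimension less than $\kappa$.*

Proof. (i)$\Rightarrow$(ii). Let $\Omega$ be the set of small subsystems of $\Sigma$, and let $\ell_s$ solve $s\in\Omega$. Since $\kappa$ is regular, the sets $\{s:s\supset s_0\}$, $s_0\in\Omega$, generate a $\kappa$-complete filter. Extend it to a countably complete ultrafilter $\mathcal U$. Every real function on $\Omega$ is constant on a member of $\mathcal U$, because for each $n$ the inverse image of some interval of length $2^{-n}$ belongs to $\mathcal U$. Let $\ell(x)$ be this constant for the function $s\mapsto\ell_s(x)$. Then $\ell$ is linear and satisfies (1).

(ii)$\Rightarrow$(iii). Suppose that $A$ and $B$ are not separated in $E$. For each $e\in E$ and either sign, the system

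$$\ell(a-b)\leqslant0\quad(a\in A,\ b\in B),\qquad\ell(\pm e)\leqslant-1$$

is unsolvable. By (ii) there is a small set $P(e)\subset A\cup B$ such that the inequalities $\ell(a)\leqslant\ell(b)$ for $a\in A\cap P(e)$, $b\in B\cap P(e)$ force $\ell(e)=0$.

Put $P_0=\{e_0\}$ with $e_0\neq0$, and $P_{n+1}=P_n\cup\bigcup_{e\in P_n}P(e)$. The span $F$ of $\bigcup_nP_n$ is non-zero and has dimension less than $\kappa$. A functional separating $A$ and $B$ in $F$ would vanish on every $P_n$. Hence they are not separated in $F$.

(iii)$\Rightarrow$(i). Let $\mathcal F$ be a $\kappa$-complete filter. Every non-zero subspace of $E_{\mathcal F}$ contains an element outside $K_{\mathcal F}$. By Lemma 3(i), the sets $\{0\}$ and $K_{\mathcal F}$ satisfy the hypothesis of (iii). They are therefore separated in $E_{\mathcal F}$, and Lemma 3(ii) applies.

Remark 1. Conditions (i) and (ii) both pass to larger cardinals. Hence some cardinal, regular or not, has property (ii) if and only if an $\omega_1$-strongly compact cardinal exists.

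**4. Saddle-points.** Let $X$ be a convex subset of a linear space, and let $Z$ be a linear space ordered by a convex cone $K$. As in [1], the case $K=\{0\}$ is allowed. Let $f\colon X\to\mathbb R$ and $g\colon X\to Z$ be concave, and let $g(x_0)\geqslant0$. Put $\Phi(x,z^*)=f(x)+z^*[g(x)]$.

We say that $x_0$ *gives a saddle-point on* a convex set $X'$, where $x_0\in X'\subset X$, if there is a linear functional $z_0^*\geqslant0$ with

$$\Phi(x,z_0^*)\leqslant\Phi(x_0,z_0^*)\leqslant\Phi(x_0,z^*)\quad\text{for all }x\in X',\ z^*\geqslant0 .$$

THEOREM 2. *The cardinal $\kappa$ is $\omega_1$-strongly compact if and only if the following holds for all such data: if $x_0$ gives a saddle-point on the convex hull of every small subset of $X$ containing $x_0$, then it gives a saddle-point on $X$.*

Proof. Since $g(x_0)\geqslant0$, the saddle-point relations are equivalent to

$$(3)\qquad z_0^*(-k)\leqslant0\quad(k\in K),\qquad z_0^*[g(x)]\leqslant f(x_0)-f(x)\quad(x\in X').$$

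The hypothesis says that (3), with $X'=X$, is $\kappa$-solvable. So the stated property follows from Theorem 1(ii).

Conversely, let $\Sigma\subset E\times\mathbb R$ be $\kappa$-solvable. Take

$$Z=E,\quad K=\{0\},\quad X=\operatorname{conv}(\Sigma\cup\{0\}),\quad x_0=0,\quad f(x,c)=-c,\quad g(x,c)=x .$$

A small subset of $X$ lies in the convex hull of $0$ and a small subsystem, and a solution of that subsystem satisfies (3) there. A saddle-point on $X$ is a solution of $\Sigma$. Thus Theorem 1(ii) holds.

**5. Duality.** Let $Z$ now be a bornological locally convex space ordered by a convex cone $K$. Let $f\colon X\to\mathbb R$ be convex, let $g\colon X\to Z$ be concave, and assume that $g(x_0)\geqslant0$ for some $x_0\in X$.

A generalized sequence $\{x_\alpha\}$ in $X$ is *feasible* if $g(x_\alpha)=z'_\alpha+z''_\alpha$ with $z'_\alpha\geqslant0$ and $z''_\alpha\to0$. Let $v_\kappa$ be the infimum of $\liminf f(x_\alpha)$ over the feasible generalized sequences having fewer than $\kappa$ distinct terms. Put

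$$v^*=\sup_{z^*\geqslant0}\ \inf_{x\in X}\{f(x)-z^*[g(x)]\},$$

where the functionals $z^*$ are continuous.

THEOREM 3. *The cardinal $\kappa$ is $\omega_1$-strongly compact if and only if $v_\kappa=v^*$ for all such programs.*

Proof. For a continuous $z^*\geqslant0$ and a feasible generalized sequence, we have

$$\inf_{x\in X}\{f(x)-z^*[g(x)]\}\leqslant f(x_\alpha)-z^*(z''_\alpha).$$

So $v^*\leqslant v_\kappa$ always holds.

Let $\kappa$ be $\omega_1$-strongly compact and let $\rho<v_\kappa$ be real. For a small set $P\subset X$ containing $x_0$, put

$$W=\operatorname{conv}\{(g(x),f(x)):x\in P\}+(-K)\times[0,\infty).$$

We claim that $(0,\rho)\notin\overline W$. Otherwise $(0,\rho)$ is a limit of points

$$\Big(\sum_it_ig(x_i)-k,\ \sum_it_if(x_i)+s\Big)$$

with $x_i\in P$, $k\in K$, $s\geqslant0$ and rational convex coefficients $t_i$. The corresponding points $\sum_it_ix_i$ belong to a small set. By the concavity of $g$ they form a feasible generalized sequence, and by the convexity of $f$ its lower limit is at most $\rho$. This contradicts $\rho<v_\kappa$.

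Strict separation now gives a continuous $z^*\geqslant0$ and numbers $t\geqslant0$, $\varepsilon>0$ with

$$tf(x)-z^*[g(x)]\geqslant t\rho+\varepsilon\quad\text{for }x\in P.$$

Putting $x=x_0$ shows that $t>0$, so we may take $t=1$.

Introduce a real unknown $b_B$ for every bounded set $B\subset Z$. Consider the following system for an arbitrary linear functional $z^*$ and the numbers $b_B$:

$$z^*(-k)\leqslant0\ \ (k\in K),\qquad z^*[g(x)]\leqslant f(x)-\rho\ \ (x\in X),\qquad z^*(z)\leqslant b_B\ \ (z\in B).$$

We have just shown that it is $\kappa$-solvable, so it is solvable. The resulting $z^*$ is bounded on bounded sets, hence continuous. Thus $v^*\geqslant\rho$, and $v^*=v_\kappa$.

If $\kappa$ is not $\omega_1$-strongly compact, let $\Sigma$ be $\kappa$-solvable but unsolvable. Take $Z=E$ with its finest locally convex topology. This topology is bornological and makes every linear functional continuous. Let $K=\{0\}$, let $X$ be the convex cone generated by $\Sigma$, and put $f(x,c)=c$, $g(x,c)=x$.

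Every functional violates some inequality of $\Sigma$, so $v^*=-\infty$. A feasible generalized sequence $(x_\alpha,c_\alpha)$ with fewer than $\kappa$ distinct terms lies in the cone generated by a small subsystem. If $\ell$ solves this subsystem, then $c_\alpha\geqslant\ell(x_\alpha)\to0$. Hence $v_\kappa=0$.

**6. Conjugate functions.** For $f\colon E\to(-\infty,+\infty]$, let $f^{**}$ be the second algebraic conjugate, that is, the supremum of all affine minorants of $f$.

THEOREM 4. *The following conditions are equivalent:*

(i) *$\kappa$ is $\omega_1$-strongly compact.*

(ii) *For all $E$, $f$ and $x\in E$ we have $f^{**}(x)=\inf_F\,(f|_F)^{**}(x)$, where $F$ runs over the subspaces of dimension less than $\kappa$ containing $x$.*

(iii) *A convex function $f$ satisfies $f^{**}=f$ whenever all its restrictions to subspaces of dimension less than $\kappa$ satisfy this equality.*

Proof. (i)$\Rightarrow$(ii). Clearly $f^{**}(x)$ does not exceed the infimum. If the real number $\rho$ is smaller than the infimum, then the system

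$$\ell(y-x)\leqslant f(y)-\rho\qquad(f(y)<\infty)$$

is $\kappa$-solvable. By Theorem 1 it is solvable, and so $f^{**}(x)\geqslant\rho$.

The implication (ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). Let $\mathcal F$ be a $\kappa$-complete filter. Put $f=0$ on $K_{\mathcal F}$ and $f=+\infty$ elsewhere in $E_{\mathcal F}$. By Lemma 3(i), $f$ satisfies the hypothesis of (iii). So $f$ has an affine minorant which is positive at the class of the constant $-1$. Its linear part is non-zero and non-positive on $K_{\mathcal F}$. Apply Lemma 3(ii).

**7. Systems of a given cardinality.** Call an infinite cardinal $\lambda$ *critical* if there is an unsolvable system of $\lambda$ inequalities whose subsystems of smaller cardinality are all solvable. Call $\lambda$ *exceptional* if it is weakly inaccessible and has the tree property.

THEOREM 5. *Let $\lambda$ be an infinite cardinal.*

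(i) *If there is no exceptional cardinal $\leqslant\lambda$, then $\lambda$ is critical.*

(ii) *If $\lambda$ is weakly compact, then it is not critical.*

(iii) *Assume the generalized continuum hypothesis, and assume that there is no measurable cardinal below $\lambda$. Then $\lambda$ is critical if and only if it is not weakly compact.*

(iv) *If $\lambda\geqslant2^{\aleph_0}$, then $\lambda$ is critical if and only if $\mathbb R^\lambda$ has an open cover with no subcover of cardinality less than $\lambda$.*

Part (i) is a convex counterpart of Mycielski's theorem [18] on powers of the integers. The proof adapts Ulam's matrix [23] and Silver's argument for the tree property of real-valued measurable cardinals.

We say that a set $\Theta$ is *$\lambda$-atomic* if there is a linear space $G_\Theta$ of real functions on $\Theta$ with the following properties. It has dimension at most $\lambda$, and it contains $1$ and the indicators of all points. Moreover, every positive linear functional $\ell$ on $G_\Theta$ with $\ell(1)>0$ is positive at the indicator of some point. Finite sets are $\lambda$-atomic.

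LEMMA 4. *Let $\lambda$ be infinite and not exceptional, and let every set of cardinality less than $\lambda$ be $\lambda$-atomic. Then $\lambda$ is $\lambda$-atomic and critical.*

Proof. For $\lambda=\aleph_0$, adjoin the function $u(n)=n$ to $1$ and the indicators of points. A positive functional vanishing on these indicators satisfies $\ell(u)\geqslant N\ell(1)$ for all $N$, so $\ell(1)=0$.

Let $\lambda$ be uncountable. For $A\subset\lambda$ and $h\colon A\to\Theta$ with $|\Theta|<\lambda$, let $G(h)$ consist of the functions $u\circ h$, $u\in G_\Theta$, extended by zero outside $A$. Let $G$ be spanned by $1$, the indicators of points, and the spaces $G(h)$ for the maps $h$ named below. There are at most $\lambda$ of these maps, so $\dim G\leqslant\lambda$.

Suppose that $\ell$ is positive on $G$, that $\ell(1)=1$, and that $\ell$ vanishes on the indicators of points. Write $\mu(A)=\ell(1_A)$ when $1_A\in G$. For each of our maps,

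(4) if the domain has positive $\mu$, then so has some fibre.

We include the identity maps of the ordinals $\alpha<\lambda$. By (4), every proper initial segment of $\lambda$ has $\mu=0$. There are now three cases.

If $\lambda$ is singular, we include a map $\lambda\to\operatorname{cf}\lambda$ with bounded fibres. This contradicts (4).

If $\lambda=\theta^+$, choose injections $j_\eta\colon\eta\to\theta$ for $\eta<\lambda$. Include the maps $h_\alpha(\eta)=j_\eta(\alpha)$, defined for $\alpha<\eta<\lambda$. By (4) there are $\tau_\alpha<\theta$ with $\mu(h_\alpha^{-1}(\tau_\alpha))>0$. Uncountably many $\tau_\alpha$ coincide, and the corresponding fibres are pairwise disjoint. This is impossible, since $\ell(1)=1$.

In the remaining case, $\lambda$ is regular and there is a tree of height $\lambda$ with levels of size less than $\lambda$ and no cofinal branch. Choose a node $t_\eta$ on each level $\eta$. Include the maps $h_\alpha$ which send $\eta>\alpha$ to the predecessor of $t_\eta$ on level $\alpha$.

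By (4) and regularity, there is $\varepsilon>0$ such that cofinally many levels contain a node whose fibre has $\mu\geqslant\varepsilon$. Predecessors of such nodes have the same property, and each level contains at most $1/\varepsilon$ of them. An inverse limit of non-empty finite sets is non-empty. So there is a cofinal branch, a contradiction.

Thus $\lambda$ is $\lambda$-atomic, with a space $G$, and the system

$$\ell(u)\geqslant0\quad(0\leqslant u\in G),\qquad\ell(1)\geqslant1,\qquad\ell(1_{\{\alpha\}})\leqslant0\quad(\alpha<\lambda)$$

is unsolvable. By Lemma 1 the first group may be reduced to at most $\lambda$ inequalities. A subsystem of smaller cardinality omits some $\alpha$ from the last group, and it is solved by evaluation at $\alpha$.

Proof of Theorem 5. Part (i) follows from Lemma 4 by induction on $\lambda$.

(ii) Let $\Sigma=\{(x_\alpha,c_\alpha):\alpha<\lambda\}$, and suppose that all smaller subsystems are solvable. Form the tree whose level $\alpha$ consists of the sequences $(\ell(x_\eta))_{\eta<\alpha}$, where $\ell$ solves the first $\alpha$ inequalities. The levels are non-empty and have size less than $\lambda$, since $\lambda$ is inaccessible. A cofinal branch respects all linear relations among the $x_\alpha$, so it defines a solution.

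(iii) Let $\theta<\lambda$ be infinite. Then $\dim\mathbb R^\theta\leqslant2^\theta\leqslant\lambda$. Suppose that a positive functional on $\mathbb R^\theta$ with $\ell(1)=1$ vanishes on the indicators of points. It then satisfies (2) for the filter of cofinite sets. Lemma 2 gives a non-principal countably complete ultrafilter on $\theta$, hence a measurable cardinal below $\lambda$, contrary to the assumption.

So $\theta$ is $\lambda$-atomic. Under the generalized continuum hypothesis the exceptional cardinals are the weakly compact ones. Apply Lemma 4 and (ii).

(iv) If $\lambda$ is critical, the complements of the half-spaces of a suitable system form the required cover.

Conversely, suppose that such a cover exists. We may assume that it consists of $\lambda$ open sets $U_\alpha$, each depending on finitely many coordinates. Let $G$ be the space of real Borel functions on $\mathbb R^\lambda$ which depend on finitely many coordinates. Its cardinality is $\lambda$. Consider the system

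$$\ell(u)\geqslant0\quad(0\leqslant u\in G),\qquad\ell(1)\geqslant1,\qquad\ell(1_{U_\alpha})\leqslant0\quad(\alpha<\lambda).$$

Every subsystem of smaller cardinality is solved by evaluation at a point.

Suppose that $\ell$ solves the whole system. Let $u_{i,n}$ be the indicator of $\{|\xi_i|>n\}$. For each $i$ there is $n_i$ with $\ell(u_{i,n_i})=0$. Otherwise $\ell$ could have no finite value at the function $\sum_nu_{i,n}/\ell(u_{i,n})$, which belongs to $G$.

The compact set $\prod_i[-n_i,n_i]$ is covered by finitely many sets $U_{\alpha_1},\dots,U_{\alpha_k}$. These depend on a finite set $J$ of coordinates, and so

$$1\leqslant\sum_j1_{U_{\alpha_j}}+\sum_{i\in J}u_{i,n_i}.$$

This gives $\ell(1)\leqslant0$, a contradiction.

**8. Systems with prescribed coefficients.** A *form* is a finite non-empty sequence $(a_1,\dots,a_n)$ of non-zero real numbers. We write $p$ and $q$ for the numbers of its positive and negative terms. Let $\Gamma$ be a set of forms of length at most $r$, where $r\geqslant2$. A *$\Gamma$-system* consists of inequalities

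$$a_1\xi_{i_1}+\dots+a_n\xi_{i_n}\leqslant c,\qquad(a_1,\dots,a_n)\in\Gamma,$$

with arbitrary real $c$ and indices which need not be distinct.

Definition. $\Gamma$ is *tame* if it satisfies at least one of the following conditions:

(T1) every form has $p+q\leqslant2$;

(T2) every form has either $p=0$, or $p=1$ and $q\leqslant1$;

(T3) every form has either $q=0$, or $q=1$ and $p\leqslant1$.

Changing the signs of all unknowns interchanges (T2) and (T3). The classification is modelled on Schaefer's dichotomy for finite Boolean systems [22]. The tame patterns are the analogues of the Boolean constraints with a near-unanimity operation (cf. [8]).

For $D\subset E\times\mathbb R$, let $D'$ be the union of the closures of the intersections of $D$ with finite-dimensional subspaces. Given a system $\Sigma$, let $C_0$ be the convex cone generated by $\Sigma$ and $(0,1)$. Put $C_{\alpha+1}=C_\alpha'$, and take unions at limit ordinals. The sets $C_\alpha$ are convex cones, and every solution of $\Sigma$ solves each of them. We say that $\Sigma$ is *refuted at stage $\alpha$* if $(0,-1)\in C_\alpha$.

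The next lemma is classical (cf. [14]).

LEMMA 5. *Let $C$ be a convex cone in a space of countable dimension, with $C'=C$, and let $d\notin C$. Then some linear functional is non-negative on $C$ and negative at $d$.*

Proof. Let $(e_n)$ be a basis. By compactness we can choose $\varepsilon_n>0$ successively so that the boxes $d+\sum_{k\leqslant n}[-\varepsilon_k,\varepsilon_k]e_k$ miss $C$. Their union is convex and has $d$ as an internal point. Apply the basic separation theorem.

Since $C_{\omega_1}'=C_{\omega_1}$, it follows that every unsolvable countable system is refuted at some countable stage.

We regard countable systems as sequences in $E_0\times\mathbb R$, where $E_0$ is the space of finitely supported real sequences. We give the set of countable systems the topology of coordinatewise convergence. A *solution in $(S)$* is a family of real measurable functions $\xi_i$ on $[0,1]$ which satisfies each inequality almost everywhere.

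THEOREM 6. *For a set $\Gamma$ of forms of length at most $r$, the following conditions are equivalent:*

(i) *$\Gamma$ is tame.*

(ii) *Every unsolvable countable $\Gamma$-system is refuted at stage $r+1$.*

(iii) *There is a countable ordinal $\alpha$ such that every unsolvable countable $\Gamma$-system is refuted at stage $\alpha$.*

(iv) *There is a Borel set $\mathcal B$ such that a countable $\Gamma$-system is solvable if and only if it belongs to $\mathcal B$.*

(v) *Every $\Gamma$-system, of any cardinality, which has a solution in $(S)$ has a real solution.*

We first prove two lemmas for the non-tame case.

LEMMA 6. *Let $\Gamma$ be not tame. After a possible change of sign of all unknowns, there are $\beta,\gamma>0$ such that every inequality*

$$(5)\qquad\xi\leqslant\beta\eta+\gamma\zeta+c$$

*is equivalent either to one $\Gamma$-inequality, or to the solvability of two $\Gamma$-inequalities in one new unknown. This unknown can be taken to be a fixed multiple of $\xi$.*

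Proof. Suppose that some form of length at least three has terms of both signs. We may assume that $p\geqslant1$ and $q\geqslant2$. Put $\xi$ at all positive places, and distribute $\eta$ and $\zeta$ over the negative ones. This gives (5).

Otherwise, since (T1) fails, we may assume that some form has $p=0$ and $q\geqslant3$. Since (T2) fails, another form has $p\geqslant2$ and $q=0$. Identifying unknowns, we obtain the $\Gamma$-inequalities

$$a_1\xi+a_2\nu\leqslant0,\qquad-b_1\eta-b_2\zeta-b_3\nu\leqslant c'$$

with positive $a_i$, $b_i$. They are solvable in $\nu$ if and only if $\nu=-a_1\xi/a_2$ solves the second. This condition has the form (5).

LEMMA 7. *Fix $\beta,\gamma>0$. To each tree $T$ of finite sequences of natural numbers one can assign a countable system of inequalities* (5), *which is solvable if and only if $T$ has an infinite branch. It consists of a fixed system together with a fixed countable set of inequalities for each $s\notin T$.*

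Proof. Put $\sigma=\beta+\gamma$. Let $\delta=\sigma$, $\beta$ or $1/\sigma$, according as $\sigma<1$, $\sigma=1$ or $\sigma>1$. Then $0<\delta<1$.

We first consider homogeneous systems made of inequalities

$$(6)\qquad\xi\leqslant\beta\eta+\gamma\zeta,\qquad\xi\leqslant\delta\eta,$$

with a distinguished unknown $\xi_0$. Call a solution *good* if $\xi_0>0$. Positive multiples and coordinatewise positive parts of good solutions are again good solutions.

For all finite sequences $s$ and all $n\geqslant0$, take unknowns $\xi_{s,n}$ and $\zeta_s$. Put $\xi_0=\xi_{\emptyset,0}$, and impose

$$\xi_{s,n}\leqslant\beta\,\xi_{s^\frown n,\,0}+\gamma\,\xi_{s,n+1},\qquad\xi_{s,n}\leqslant\delta^{n^2}\zeta_s\ \ (n\geqslant1),\qquad\xi_{s,0}\leqslant\delta\,\xi_{s,0}\ \ (s\notin T).$$

The middle inequality stands for a chain of $n^2$ inequalities (6) with new unknowns. The last one says that $\xi_{s,0}\leqslant0$.

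Consider a good solution. If $\xi_{s,n}>0$, then one of $\xi_{s^\frown n,0}$ and $\xi_{s,n+1}$ is at least $\xi_{s,n}/\sigma$. Starting from $\xi_0$, we thus obtain an infinite path of positive unknowns. The path cannot stay at one $s$ for ever, since $\sigma^n\delta^{n^2}\to0$. Hence it determines an infinite branch of $T$.

Conversely, an infinite branch determines such a path. Put $\xi_{s,n}=0$ off the path. Choose positive values along it successively, so that the first group of inequalities holds. For each $s$ only finitely many $\xi_{s,n}$ are non-zero, so $\zeta_s$ can be chosen too.

It remains to express the existence of a good solution of (6) by inequalities (5). Note that (5) includes $\xi\leqslant\sigma\eta+c$.

If $\sigma<1$, the inequalities (6) are of the form (5). Take disjoint copies of the system, indexed by $k=1,2,\dots$, and a new unknown $o$. Add the inequalities $o\leqslant\sigma\xi_0^{(k)}-k$. In any solution, the $k$th copy is good for large $k$. Conversely, take $o=0$ and suitable multiples of a good solution.

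If $\sigma=1$, take a new unknown $o$. Replace $\xi\leqslant\delta\eta$ by $\xi\leqslant\beta\eta+\gamma o$, and add $o\leqslant\xi_0-1$. Adding a constant to all unknowns preserves solutions. So we may assume $o=0$, which gives the equivalence.

If $\sigma>1$, every lower bound on an unknown has the form $\xi\leqslant\sigma\xi+c$. Replace each unknown $\xi$ by a sequence $\xi^{(k)}$, subject to

$$\xi^{(k)}\geqslant0,\qquad\xi^{(k+1)}\leqslant\sigma\xi^{(k)},\qquad\xi_0^{(k)}\geqslant\sigma^k .$$

Replace the two kinds of inequalities (6), for all $k$, by

$$\xi^{(k)}\leqslant\beta\eta^{(k)}+\gamma\zeta^{(k)},\qquad\xi^{(k+2)}\leqslant\sigma\eta^{(k)} .$$

A non-negative good solution with $\xi_0=1$ gives the solution $\xi^{(k)}=\sigma^k\xi$. Conversely, in any solution the sequences $\sigma^{-k}\xi^{(k)}$ are non-negative and non-increasing, and their limits form a good solution.

Proof of Theorem 6. (i)$\Rightarrow$(ii). We may assume (T1) or (T2). Define $W\subset E_0\times\mathbb R$ as follows. In case (T1), $(x,c)\in W$ if $x$ has at most two non-zero coordinates. In case (T2), $(x,c)\in W$ if $x$ has either no positive and at most $r$ negative coordinates, or one positive and at most one negative coordinate. In both cases $\Sigma\subset W=W'$.

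If $d_1$ and $d_2$ have coefficients $a>0$ and $-b<0$ at the same unknown, we say that $bd_1+ad_2$ arises by *elimination*. The set $W$ is closed under elimination. In case (T1), each of $d_1,d_2$ contains at most one other unknown. In case (T2), $d_1$ has the form $\xi\leqslant t\eta+c$ with $t\geqslant0$, and elimination substitutes the right-hand side for $\xi$ in $d_2$.

Let $D_0$ be the smallest set containing $\Sigma$ and $(0,1)$ which is closed under elimination and under multiplication by non-negative numbers. Put $D_{k+1}=D_k'$. Then $D_k\subset C_k\cap W$. By continuity, every $D_k$ is closed under the same two operations.

We show that $D_{r+2}=D_{r+1}$. For a finite set $J$ of indices, let $V_J$ be the set of pairs $(x,c)$ such that the support of $x$ is exactly $J$. Let $H_k(J)$ be the closure of $D_k\cap V_J$. Then $D_{k+1}=\bigcup_JH_k(J)$, and consequently

$$H_{k+1}(J)=H_k(J)\ \cup\ \overline{V_J\cap\textstyle\bigcup_{I\supsetneq J}H_k(I)} .$$

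The sets $H_k(I)$ are empty for $|I|>r$. By downward induction on $|J|$, the formula shows that $H_k(J)$ does not depend on $k$ for $k\geqslant r-|J|$. Hence $D=D_{r+1}$ satisfies $D'=D$.

Suppose that $\Sigma$ is not refuted at stage $r+1$. Then $(0,-1)\notin D$. Let $C$ be the convex cone of finite sums of elements of $D$.

Every element of $C$ has such a representation in which no unknown occurs with both signs. Indeed, suppose that two terms $d_1,d_2$ have coefficients $a>0$ and $-b<0$ at $\xi_i$, say with $a\leqslant b$. Replace them by

$$d_1+\tfrac ab\,d_2\quad\text{and}\quad\big(1-\tfrac ab\big)d_2 .$$

The case $a>b$ is symmetric. The sum is unchanged, and fewer terms contain $\xi_i$. We treat the unknowns one after another. Since the new terms are non-negative combinations of the old ones, agreement of signs at an earlier unknown is preserved.

It follows that $(0,-1)\notin C$. It also follows that, for a finite-dimensional coordinate subspace $F$, the set $C\cap(F\times\mathbb R)$ is the union of the convex cones generated by the closed sets $D\cap(O\times\mathbb R)$. Here $O$ runs over the finitely many closed orthants of $F$.

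The unit vectors in $D\cap(O\times\mathbb R)$ form a compact set. Its convex hull does not contain $0$, because in a vanishing convex combination every term would have $x=0$ and would therefore be $(0,1)$. So each of these cones is closed, and $C'=C$.

By Lemma 5, some functional $(x,c)\mapsto tc-\ell(x)$ is non-negative on $C$ and negative at $(0,-1)$. Then $t>0$, and $\ell/t$ solves $\Sigma$.

The implication (ii)$\Rightarrow$(iii) is trivial.

(iii)$\Rightarrow$(iv). We show, for every countable $\alpha$ and every compact set $Q$ in a finite-dimensional subspace, that the set of systems with $C_\alpha\cap Q\neq\emptyset$ is Borel.

For $\alpha=0$, this set is a union over $N$ of closed sets. The $N$th consists of the systems for which $Q$ contains a combination of $(0,1)$ and the first $N$ inequalities with coefficients in $[0,N]$.

Next, $C_{\alpha+1}$ meets $Q$ if and only if there is a finite-dimensional coordinate subspace containing $Q$ in which $C_\alpha$ meets the closed $1/j$-neighbourhood of $Q$ for every $j$. At limit stages we take countable unions. It remains to put $Q=\{(0,-1)\}$.

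(iv)$\Rightarrow$(i). If $\Gamma$ is not tame, Lemmas 6 and 7 assign to each tree a countable $\Gamma$-system, which is solvable exactly when the tree has an infinite branch. List all the inequalities that can occur in a fixed order, and replace the absent ones by one which is always present. The assignment is then continuous. Under (iv), the trees with an infinite branch would form a Borel set, which is false.

(i)$\Rightarrow$(v). We prove this for an arbitrary probability measure $P$. For $0<\tau<1$, put

$$q_\tau(u)=\min\{t:P(u\leqslant t)\geqslant\tau\}.$$

This functional is monotone for the order almost everywhere, and $q_\tau(au+c)=aq_\tau(u)+c$ for $a\geqslant0$.

In case (T1), put $m(u)=\frac12\,[q_{1/2}(u)-q_{1/2}(-u)]$. Then $m$ is monotone, and $m(au+c)=am(u)+c$ for all real $a$. So the numbers $m(\xi_i)$ satisfy every inequality of the system.

In case (T2), put $m=q_\tau$ with $\tau=1-1/(2r)$. The inequalities with $p=1$ are preserved for the same reason. Consider an inequality with $p=0$. With probability at least $\frac12$, all its unknowns satisfy $\xi_i\leqslant m(\xi_i)$. Since its coefficients are negative, the numbers $m(\xi_i)$ satisfy it as well.

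(v)$\Rightarrow$(i). Let $\Gamma$ be not tame, and let $\beta,\gamma$ be as in Lemma 6. Take for $\mathcal A$ the Lebesgue sets in $[0,1]$, and for $\mathcal F$ the sets of measure one. Regard (2) as a system in the unknowns $m(u)$, and write it as a $\Gamma$-system. It has a solution in $(S)$, given by $m(u)=u$.

By repeated bisection, every countably complete ultrafilter of $\mathcal A$ contains a one-point set, so it cannot contain $\mathcal F$. By Lemma 2 there is no real solution. The theorem is proved.

The same division governs the size of the subsystems which have to be examined.

THEOREM 7. *Let $\Gamma$ be a set of forms of bounded length.*

(i) *If $\Gamma$ is not tame, then all $\kappa$-solvable $\Gamma$-systems are solvable if and only if $\kappa$ is $\omega_1$-strongly compact.*

(ii) *If $\Gamma$ is tame and the normal measure axiom holds, then a $\Gamma$-system is solvable as soon as all its subsystems of cardinality less than $2^{\aleph_0}$ are solvable.*

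Proof. (i) One direction is contained in Theorem 1. For the other, let $\mathcal F$ be a $\kappa$-complete filter on $\Omega$, and let $\mathcal A$ consist of all subsets of $\Omega$. Write (2) as a $\Gamma$-system by Lemma 6. A small subsystem involves fewer than $\kappa$ members of $\mathcal F$. These have a common point $s$, and $m(u)=u(s)$ gives a solution of the subsystem. So the whole system is solvable, and Lemma 2 extends $\mathcal F$.

(ii) For every subsystem $s$ of cardinality less than $2^{\aleph_0}$, choose a solution $(\xi_i(s))$. With respect to the measure supplied by the axiom, the functions $s\mapsto\xi_i(s)$ satisfy each inequality almost everywhere. Apply the proof of (i)$\Rightarrow$(v) above.

This use of a measure defined on all sets follows Nyikos [20].

Remark 2. An $\omega_1$-strongly compact cardinal is larger than $2^{\aleph_0}$. Hence, under the normal measure axiom, the equivalence in (i) fails for every tame $\Gamma$. In particular, the inequalities $\xi\leqslant\eta+\zeta+c$ already have the full strength of Theorem 1, while under this axiom inequalities in two unknowns do not. We have not determined the least bound for the tame classes.

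## APPENDIX

BASIC SEPARATION THEOREM ([5], p. 412). *If two convex sets in a linear space are disjoint and one of them has an internal point, then a non-zero linear functional separates them.*

Of a *bornological* locally convex space we use only the property that every linear functional bounded on bounded sets is continuous.

Definition. Filters do not contain the empty set. A filter is *$\kappa$-complete* if it is closed under intersections of fewer than $\kappa$ members, and *countably complete* if it is closed under countable intersections.

Definition ([3], [4]). An uncountable cardinal $\kappa$ is *$\omega_1$-strongly compact* if every $\kappa$-complete filter, on any set, extends to a countably complete ultrafilter. Every strongly compact cardinal has this property. A cardinal with this property is at least as large as the first measurable cardinal, so its existence cannot be proved in ZFC, if ZFC is consistent.

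THEOREM (see [12]). *A set carries a non-principal countably complete ultrafilter if and only if its cardinality is at least that of some measurable cardinal.*

Definition (see [12]). An uncountable cardinal $\lambda$ is *weakly inaccessible* if it is a regular limit cardinal. It is *inaccessible* if, in addition, $2^\theta<\lambda$ for all $\theta<\lambda$. It has the *tree property* if every tree of height $\lambda$ with levels of size less than $\lambda$ has a cofinal branch. It is *weakly compact* if it is inaccessible and has the tree property.

THEOREM ([13], section 27). *In the space of trees on the natural numbers, the trees with an infinite branch do not form a Borel set.*

THE NORMAL MEASURE AXIOM ([9], sections 545 and 555). We use only the following part of it. *For every set $I$ there is a countably additive probability measure, defined on all subsets of $\{s\subset I:|s|<2^{\aleph_0}\}$, such that $\{s:i\in s\}$ has measure one for each $i\in I$.* The axiom is consistent with ZFC if the existence of a supercompact cardinal is.
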